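# THE THRESHOLD FOR LOWER SEMICONTINUITY OF TRAFFIC EQUILIBRIA IN NETWORKS WITH PATH CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider traffic networks with one origin-destination pair, capacities on paths, and additive link costs which are positive, continuous and nondecreasing. The demand depends on the link flows and on a parameter, and is met within a tolerance. For each network we determine the exact threshold, for the Lipschitz constant of the demand less the tolerance, below which the set of equilibria is lower semicontinuous in the parameter for all such costs and capacities. Uniqueness of the equilibrium is not assumed. Without capacities the threshold is 1. For $N$ nodes and a fixed number $k\ge1$ of capacitated paths, with parallel links allowed, its worst value is $(1+o(1))(k/N)^k$ for acyclic networks and $2^{-\Theta(N^2)}$ for general networks. In particular, once a single simple path is closed, a change of the demand can be amplified $2^{\lfloor N/18\rfloor^2}$ times on a link.

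**Key words.** traffic network problems, quasivariational inequalities, lower semicontinuity, path capacities, elastic demands, Lipschitz constants, elementary vectors

## 1. Introduction

A traffic equilibrium has little predictive value if an arbitrarily small change of the demand can make it disappear. Lower semicontinuity of the solution set is the property which excludes this. Anh and Khanh [3] studied it, as an application of their work on quasivariational inclusions, for a model going back to [12]. In this model the capacities are imposed on paths, and the demand depends on the equilibrium flow and is met within a tolerance. They obtained upper semicontinuity from continuity assumptions alone [3, Corollary 5.7]. Their conditions for lower semicontinuity [3, Corollaries 5.8 and 5.9], however, force the unperturbed equilibrium path flow to be unique (see Remark 3.2). This already fails in very small networks whose paths share links.

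Our aim is to find how far lower semicontinuity extends without uniqueness. We take one origin-destination (O/D) pair, all its simple paths, and fixed additive link costs which are positive, continuous and nondecreasing. To a network $G$ and a set $C$ of capacitated paths we attach a number $\kappa(G,C)$. It is the best Lipschitz constant of the equilibrium link flows with respect to the demand which is valid for all costs and capacities. Lower semicontinuity is guaranteed exactly when the elasticity of the demand, defined in (1.1), is smaller than $1/\kappa(G,C)$.

Our main results concern the size of this number. Let $\kappa(N,k)$ be the supremum of $\kappa(G,C)$ over networks with at most $N$ nodes and $|C|\le k$. Let $\kappa_{\rm a}(N,k)$ be the same supremum over acyclic networks. Both are equal to 1 for $k=0$. For $k\geq 1$ we prove that

$$\Big(\frac Nk-3\Big)^k\le\kappa_{\rm a}(N,k)\le\Big(\frac Nk+5\Big)^k\qquad(N>3k),$$

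$$2^{\lfloor N/18\rfloor^2}\le\kappa(N,k)\le2^{kN^2}.$$

Thus in an acyclic network each capacitated path contributes one power of $N$. With directed cycles, one capacitated path already gives a sensitivity which is exponential in the square of $N$.

Continuity and differential sensitivity of traffic equilibria are classical subjects, see [9, 17], and [20] for recent work. Continuity of the set of path flows is studied in [15], and Hölder continuity for elastic demands in [1]. The closest earlier result is that of Englert, Franke and Olbrich [6]. They showed that, for one O/D pair without capacities, link flows need not change by more than the demand does, and that no such bound holds for several pairs. The first statement is the case $k=0$ above; see also the ripple theorem of [8]. For two O/D pairs, Lin, Roughgarden, Tardos and Walkover [14] found networks with a Braess paradox of size $2^{\Omega(N)}$. We know of no earlier estimates in terms of the number of capacitated paths.

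Several of our tools are borrowed. Conformal decompositions are used for separable convex problems in [8, 10], and the fixed-point argument is that of Nadler [16] and Lim [13]. The upper bounds use Eppstein's description of paths by sidetracks [7] and Yen's partition of paths by their first deviation [21], see also [2]. The use of one path to select pairs of terminals in Section 5 is modelled on reductions to the second shortest path problem [19]. The encoding of linear equations there is in the spirit of [5].

The paper is organized as follows. The remainder of this section states the problem and some known facts. Section 2 introduces $\kappa(G,C)$, and Section 3 shows that it gives the threshold for lower semicontinuity. Acyclic networks are treated in Section 4 and general networks in Section 5.

Let $G$ be a finite directed graph with link set $E$, an origin $o$ and a destination $\omega\neq o$. Parallel links are allowed. A *segment* is a directed walk without repeated nodes, and a *path* is a segment from $o$ to $\omega$. Both are identified with their incidence vectors in $\mathbb R^E$. Let $P\ne\emptyset$ be the set of all paths. A path flow $F\in\mathbb R^P$ has the link flow $\Delta F=\sum_sF_s\,s$ and the total $\phi F=\sum_sF_s$. We write $\operatorname{val}z$ for the net outflow of $z\in\mathbb R^E$ at $o$, so that $\operatorname{val}\Delta F=\phi F$. Throughout, $\|\cdot\|$ is the maximum norm and $H$ is the corresponding Hausdorff distance.

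Let $C\subseteq P$. A *problem on* $(G,C)$ consists of the following data.

(a) A box $A=\{F\in\mathbb R^P\mid\gamma_s\le F_s\le\Gamma_s,\ s\in P\}\neq\emptyset$, where $0\le\gamma_s\le\Gamma_s\le\infty$, and $\Gamma_s=\infty$ for $s\notin C$. A path with $\Gamma_s=0$ is called *closed*. We denote the interval $\phi(A)$ by $J$.

(b) Continuous nondecreasing link costs $c_e:[0,\infty)\to(0,\infty)$. We put $c(x)=(c_e(x_e))_{e\in E}$ and $T_s(F)=\langle c(\Delta F),s\rangle$.

(c) A metric space $\Lambda$, a demand $\rho(x,\lambda)$ and a tolerance $\varepsilon(x)\ge0$, defined for $x\in\Delta(A)$ and $\lambda\in\Lambda$, such that $g=\rho-\varepsilon$ has its values in $J$.

The problem has *elasticity at most* $L$ if, for all $x,x',\lambda,\lambda'$,

$$|g(x,\lambda)-g(x',\lambda')|\le L\|x-x'\|+\operatorname{dist}(\lambda,\lambda').\tag{1.1}$$

Set $K(\bar F,\lambda)=\{F\in A\mid|\phi F-\rho(\Delta\bar F,\lambda)|\le\varepsilon(\Delta\bar F)\}$. We denote by $S(\lambda)$ the solution set of

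(QVI) Find $\bar F\in K(\bar F,\lambda)$ such that $\langle T(\bar F),F-\bar F\rangle\ge0$ for all $F\in K(\bar F,\lambda)$.

This is problem (QVI') of [3] for the present data. In [3] all $\Gamma_s$ are finite. In our counterexamples $\rho+\varepsilon$ is bounded, so the infinite capacities can be replaced by a large number without changing $K$.

For $d\in J$, let $W(d)$ be the solution set for the fixed demand $\rho\equiv d$, $\varepsilon\equiv0$, and let $X(d)=\Delta W(d)$.

Recall that $S$ is *lower semicontinuous* (lsc) at $\lambda_0$ if each open set meeting $S(\lambda_0)$ meets $S(\lambda)$ for all $\lambda$ near $\lambda_0$. A compact-valued multifunction which is continuous with respect to $H$ is both lower and upper semicontinuous. A nonzero vector $z$ of a linear subspace $Z$ is *elementary* if every vector of $Z$ whose support lies in that of $z$ is a multiple of $z$. Up to scaling there are finitely many such vectors. We use the following standard facts.

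**Proposition 1.1.**

(i) *$W(d)$ is the nonempty compact set of minimizers of $\sum_e\int_0^{(\Delta F)_e}c_e$ on $\{F\in A\mid\phi F=d\}$, and $c$ is constant on $X(d)$* (see [4]).

(ii) *A flow $F\in A$ with $\phi F=d$ belongs to $W(d)$ if and only if, for some $\pi$ between $\min_sT_s(F)$ and $\max_sT_s(F)$,*

$$T_s(F)<\pi\Rightarrow F_s=\Gamma_s,\qquad T_s(F)>\pi\Rightarrow F_s=\gamma_s.\tag{1.2}$$

*Consequently, if $d_n\to d$ and the costs converge locally uniformly, then any corresponding equilibria are bounded and their cluster points lie in $W(d)$.*

(iii) *The multifunction $x\mapsto\{F\in A\mid\Delta F=x\}$ is Lipschitz with respect to $H$ on the polyhedron $\Delta(A)$* ([11]).

(iv) *Every vector $y$ of a subspace is a sum of elementary vectors $z^i$ of that subspace such that $z^i_e\ne0$ implies $z^i_ey_e>0$* ([18]).

(v) *If $D$ is an acyclic union of paths, then the paths of $D$ span the space of all vectors supported on $D$ and conserved at the nodes other than $o$ and $\omega$. For positive link lengths, the union of the shortest paths is acyclic and all its paths are shortest.*

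## 2. The sensitivity of a capacitated network

Condition (1.2) suggests the following notions.

**Definition 2.1.** Let $t\in(0,\infty)^E$ and $\pi\in\mathbb R$. A path $s$ is *cheap* if its length $\langle t,s\rangle$ is less than $\pi$, and *tight* if its length is $\pi$. The pair $(t,\pi)$ is a *level* of $(G,C)$ if every cheap path belongs to $C$. The span of the tight paths is denoted by $Z(t,\pi)$.

**Definition 2.2.** For a subspace $Z\subseteq\mathbb R^E$ let

$$\kappa(Z)=\max\big\{\|z\|\ \big|\ z\text{ is elementary in }Z,\ \operatorname{val}z=1\big\},$$

with $\max\emptyset=0$. The *sensitivity* $\kappa(G,C)$ is the maximum of $\kappa(Z(t,\pi))$ over all levels of $(G,C)$.

Only finitely many subspaces occur, so the maximum is attained. Lengths with a unique shortest path show that $\kappa(G,C)\ge1$.

**Proposition 2.1.** *Let $Z$ be a subspace of $\mathbb R^E$.*

(i) *If the vectors of $Z$ vanishing on a given set of links form a line, spanned by $z$ with $\operatorname{val}z=1$, then $\kappa(Z)\ge\|z\|$.*

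(ii) *Let $B$ be an integer matrix, some of whose columns are indexed by a set $E'\subseteq E$. Assume that $Z$ is the projection of $\ker B$ onto $\mathbb R^{E'}\subseteq\mathbb R^E$. If all minors of $B$ have absolute value at most $b$, where $b\ge1$, then $\kappa(Z)\le b$.*

*Proof.* (i) A vector of $Z$ supported in the support of $z$ vanishes on the given links. Hence $z$ is elementary.

(ii) Let $z$ be elementary with $\operatorname{val}z=1$. Among the vectors of $\ker B$ projecting onto a nonzero multiple of $z$, choose $y$ with minimal support. Suppose that a nonzero $y'\in\ker B$ has its support properly contained in that of $y$. Its projection is a multiple of $z$, and so it is zero by the choice of $y$. Subtracting a multiple of $y'$ from $y$ then reduces the support without changing the projection, a contradiction.

Hence the support of $y$ is a minimal dependent set of columns. By Cramer's rule, $y$ is proportional to an integer vector of norm at most $b$. The projection of that vector is $\theta z$, where $\theta=\operatorname{val}(\theta z)$ is a nonzero integer. Thus $\|z\|\le b$. □

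**Corollary 2.1.** *If a level has no cheap path, then $\kappa(Z(t,\pi))\le1$. In particular, $\kappa(G,\emptyset)=1$.*

*Proof.* If tight paths exist, they are the shortest paths. By Proposition 1.1(v), their span is defined by conservation equations, whose matrix is totally unimodular. □

## 3. Lower semicontinuity of the solution sets

In this section $\kappa=\kappa(G,C)$. We begin with fixed demands.

**Theorem 3.1.**

(i) *For all capacities and costs as in* (a) *and* (b), *and all $d,d'\in J$,*

$$H\big(X(d),X(d')\big)\le\kappa\,|d-d'|.$$

(ii) *There are capacities as in* (a), *affine costs as in* (b), *vectors $x^0,z$ with $\|z\|=\kappa$, and numbers $d_0$ and $\tau_0>0$ such that*

$$X(d_0+\tau)=\{x^0+\tau z\}\quad\text{for }|\tau|\le\tau_0.\tag{3.1}$$

*Proof.* (i) Assume first that the costs are strictly increasing. By Proposition 1.1(i), (ii), $X(d)$ is a single point $x(d)$, which depends continuously on $d$. For each $d$ choose a flow in $W(d)$ and a number $\pi(d)$ satisfying (1.2). Since $\Gamma_s=\infty$ outside $C$, the pair $(c(x(d)),\pi(d))$ is a level. Divide $J$ into finitely many classes according to the sets of cheap and of tight paths.

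Let $d$ and $d'$ be in the same class, and let $Z$ be the span of its tight paths. By (1.2), the two chosen flows agree on all other paths, so $y=x(d)-x(d')\in Z$. The vector $w=c(x(d))-c(x(d'))$ has the same sign as $y$ in every coordinate. Moreover,

$$\langle w,z\rangle=(\pi(d)-\pi(d'))\operatorname{val}z\quad\text{for all }z\in Z,$$

because this holds for the tight paths. Write $y=\sum_iz^i$ as in Proposition 1.1(iv). Then $\langle w,z^i\rangle>0$, so the numbers $\operatorname{val}z^i$ are nonzero and have one sign. Therefore

$$\|y\|\le\kappa\sum_i|\operatorname{val}z^i|=\kappa\,|\operatorname{val}y|=\kappa\,|d-d'|.$$

By continuity, $x(\cdot)$ is $\kappa$-Lipschitz on the closure of each class.

For arbitrary $d<d'$, let $d^*$ be the largest point of $[d,d']$ with $\|x(d^*)-x(d)\|\le\kappa(d^*-d)$. If $d^*<d'$, the closure of some class contains both $d^*$ and a point of $(d^*,d']$, which contradicts the choice of $d^*$. So $d^*=d'$.

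For general costs let $x\in X(d)$, and replace $c_e(\xi)$ by $c_e(\xi)+\eta(\xi-x_e)$. For small $\eta>0$ these costs are positive and strictly increasing, and $x$ is still an equilibrium link flow at $d$. Their equilibrium link flow at $d'$ is within $\kappa|d-d'|$ of $x$. As $\eta\to0$, it has a cluster point in $X(d')$. Exchanging $d$ and $d'$ completes the proof of (i).

(ii) Take a level $(t,\pi)$ and an elementary $z\in Z=Z(t,\pi)$ with $\operatorname{val}z=1$ and $\|z\|=\kappa$. Let $\gamma=0$, close the cheap paths, and leave the other paths unrestricted. Let $F^0$ be 1 on the tight paths and 0 elsewhere. Put $x^0=\Delta F^0$, $d_0=\phi F^0$ and

$$c_e(\xi)=\begin{cases}t_e,&\text{if }z_e\ne0,\\ t_e(1+\xi)/(1+x^0_e),&\text{if }z_e=0.\end{cases}$$

Write $z=\Delta f$ with $f$ supported on the tight paths, and let $\tau_0=1/\|f\|$. For $|\tau|\le\tau_0$, the flow $F^0+\tau f$ lies in $A$ and has link costs $t$. So it belongs to $W(d_0+\tau)$.

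Any $F\in W(d_0+\tau)$ has the same link costs. Hence $\Delta F$ agrees with $x^0$ outside the support of $z$. Testing the variational inequality for $F$ with $F^0+\tau f$ shows that $F$ uses only tight paths. Thus $\Delta F-x^0\in Z$ is a multiple of $z$. Its value is $\tau$, which gives (3.1). □

**Theorem 3.2.**

(i) *Assume that a problem on $(G,C)$ has elasticity at most $L<1/\kappa$. Then $S$ has nonempty compact values and*

$$H\big(\Delta S(\lambda),\Delta S(\lambda')\big)\le\frac{\kappa}{1-\kappa L}\operatorname{dist}(\lambda,\lambda').\tag{3.2}$$

*Moreover, $S$ is Lipschitz with respect to $H$, and hence lower and upper semicontinuous.*

(ii) *For every constant tolerance $\varepsilon\ge0$ there is a problem on $(G,C)$, with affine costs, bounded demand, $\Lambda=[-1,1]$ and elasticity at most $1/\kappa$, for which $S$ has nonempty values and is not lsc at $0$.*

*Proof.* We first show that

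$$\bar F\in S(\lambda)\iff\bar F\in W(d),\quad\text{where }d=g(\Delta\bar F,\lambda).\tag{3.3}$$

Let $\bar F\in S(\lambda)$. If $\phi\bar F>d$, then $\bar F_s>\gamma_s$ for some $s$, since $d\in J$. A slight decrease of $\bar F_s$ gives a point of $K(\bar F,\lambda)$ violating (QVI), because $T_s>0$. So $\phi\bar F=d$ and $\bar F\in W(d)$. Conversely, let $\bar F\in W(d)$. Then (1.2) holds with some $\pi>0$, and $\langle T(\bar F),F-\bar F\rangle\ge\pi(\phi F-d)\ge0$ for all $F\in K(\bar F,\lambda)$.

(i) Put $\Phi_\lambda(x)=X(g(x,\lambda))$ for $x\in\Delta(A)$. By (3.3) and Proposition 1.1(i), $S(\lambda)$ consists of all $F\in A$ for which $\Delta F$ is a fixed point of $\Phi_\lambda$. By Theorem 3.1, $\Phi_\lambda$ is Lipschitz with constant $\kappa L<1$, and its values are compact.

Starting from any $x_0$, let $x_{i+1}$ be a point of $\Phi_{\lambda'}(x_i)$ nearest to $x_i$. Then $\|x_{i+2}-x_{i+1}\|\le\kappa L\|x_{i+1}-x_i\|$. So the sequence converges to a fixed point of $\Phi_{\lambda'}$ within $\|x_1-x_0\|/(1-\kappa L)$ of $x_0$. If $x_0$ is a fixed point of $\Phi_\lambda$, then $\|x_1-x_0\|\le\kappa\operatorname{dist}(\lambda,\lambda')$. This proves existence and (3.2).

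The set of fixed points of $\Phi_\lambda$ is closed. It is bounded, since any two of its points satisfy $(1-\kappa L)\|x-x_0\|\le\operatorname{diam}\Phi_\lambda(x_0)$. Hence $S(\lambda)$ is compact. The last assertion follows from (3.2) and Proposition 1.1(iii).

(ii) Take the data of Theorem 3.1(ii) and a link $e$ with $|z_e|=\kappa$. Let $[\,\cdot\,]$ denote the projection onto the interval from $-\tau_0$ to $\tau_0$, and set

$$g(x,\lambda)=d_0+\big[(x_e-x^0_e)/z_e+\lambda\big],\qquad\rho=g+\varepsilon.$$

By (3.1) and (3.3), $\Delta S(\lambda)=\{x^0+\tau z\mid\tau=[\tau+\lambda]\}$. For $\lambda=0$ every $\tau$ with $|\tau|\le\tau_0$ occurs, whereas for $\lambda\ne0$ only $\tau=\tau_0\operatorname{sign}\lambda$ does. So $S$ is not lsc at 0. □

**Remark 3.1.** Requiring strictly increasing costs does not raise the threshold. Let $L>1/\kappa$. Add $\eta(\xi-x^0_{e'})$ to the cost of every link $e'$ in the last proof, and let $x^\eta(d)$ be the equilibrium link flow. In $g$, replace $1/z_e$ by $L\operatorname{sign}z_e$, and take $\Lambda=\mathbb R$. Put

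$$\psi(\tau)=\tau-L\operatorname{sign}(z_e)\,\big(x^\eta_e(d_0+\tau)-x^0_e\big),\qquad|\tau|\le\tau_0.$$

For small $\eta>0$ we have $\psi(-\tau_0)>0>\psi(\tau_0)$, by (3.1) and Proposition 1.1(ii). So $\lambda_0=\max\psi$ is attained at some $\tau_1<\tau_0$. The solutions correspond to the roots of $\tau=[\tau-\psi(\tau)+\lambda]$. Now $\tau_1$ is a root for $\lambda=\lambda_0$, while $\tau_0$ is the only root for $\lambda>\lambda_0$. Thus $S$ is not lsc at $\lambda_0$.

**Remark 3.2.** Let $F^1\ne F^2$ be two unperturbed solutions. Assumption (c) of [3, Corollary 5.8] gives $\langle T(F^1),F^2-F^1\rangle>0>\langle T(F^2),F^2-F^1\rangle$, which the quasimonotonicity assumed there excludes. The assumptions of [3, Corollary 5.9] give $\langle T(F^2),F^2-F^1\rangle=0$ and then $F^1=F^2$. So both corollaries require uniqueness. They do not apply to two pairs of parallel links in series, with costs $1+\xi$ and a positive demand, which Theorem 3.2 covers for all $L<1$.

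On the other hand, those corollaries allow multivalued and perturbed costs. Theorem 3.2(i) cannot be extended to perturbed costs, as two parallel links with equal constant costs show.

The next example explains why we take one O/D pair. With two pairs and the Euclidean tolerance ball, there need not be any positive threshold.

**Example 3.1.** Take two O/D pairs, each joined by its own link of cost 1. Let $L>0$, $\Lambda=[0,1]$, $A=[0,1]\times[0,3]$ and $\tau=\min\{1/4,\,L|2-\bar F_2|+\lambda\}$. Let $K(\bar F,\lambda)$ be the intersection of $A$ with the Euclidean disc of radius 1 centered at $\rho=(2-\tau,2)$.

Since $\tau<1-1/\sqrt2$, the only minimizer of $F_1+F_2$ on this set is $(1,2-\sqrt{2\tau-\tau^2})$. So the solutions are the flows $(1,2-y)$ with

$$y=\sqrt{2\tau-\tau^2},\qquad\tau=\min\{1/4,\,Ly+\lambda\}.$$

They exist by the intermediate value theorem, and $y=0$ is a solution for $\lambda=0$. For $\lambda>0$ we have $y>0$ and $y^2\ge\tau$, whence $y\ge\min\{1/2,L\}$. Thus $S$ is not lsc at 0, however small $L$ is.

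## 4. Acyclic networks

**Theorem 4.1.** *Let $k\ge1$. If $G$ is acyclic with at most $N$ nodes and $|C|\le k$, then*

$$\kappa(G,C)\le(N/k+5)^k.$$

*Proof.* Delete the nodes and links which lie on no path. Fix a level $(t,\pi)$, and let $Z=Z(t,\pi)$. By Corollary 2.1 we may assume that the set $C_0$ of cheap paths is nonempty. We shall describe $Z$ by a totally unimodular system together with at most $k$ further equations. Since $G$ is acyclic, segments can be concatenated freely.

Let $\alpha(u)$ be the distance from $o$ to $u$, and $\beta(u)$ the distance from $u$ to $\omega$. Fix a shortest segment $p^-(u)$ from $o$ to $u$. At each $u\ne\omega$ select a link which begins a shortest segment to $\omega$. The selected links form a spanning tree. Let $p^+(u)$ be the segment from $u$ to $\omega$ in this tree.

Let $G_0$ be the union of the cheap paths. A node $u$ lies in $G_0$ if and only if $\alpha(u)+\beta(u)<\pi$. In that case the path $s(u)=p^-(u)+p^+(u)$ is cheap. A link $e=(u,v)$ lies in $G_0$ if and only if $\alpha(u)+t_e+\beta(v)<\pi$. Call a node or a link *outer* if the corresponding sum is equal to $\pi$. Every node or link of a tight path is in $G_0$ or outer, and every outer link lies on a tight path. A *detour* is a segment of one or more outer links whose ends are in $G_0$ and whose inner nodes are outer.

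*Step 1. Generators of $Z$.* If an outer link $e=(y',y)$ ends at an outer node, then $\alpha(y)=\alpha(y')+t_e$. Hence, for a detour $D$ from $u$ to $v$, the path

$$\hat D=p^-(u)+D+p^+(v)$$

is tight. We claim that $Z$ is spanned by the paths $\hat D$ and by vectors of $Z$ which are signed sums of at most three cheap paths.

Let $s$ be a tight path containing an outer link $e$. Then $s$ is a shortest path through $e$. Following $s$ in both directions from $e$ to the nearest nodes of $G_0$, we obtain a detour $D$ from some $u$ to some $v$. So $s=s'+D+s''$, where $s'$ and $s''$ are shortest segments from $o$ to $u$ and from $v$ to $\omega$. We have

$$s=\hat D+\big(s'-p^-(u)\big)+\big(s''-p^+(v)\big).$$

The first bracket is the difference of the tight paths $s'+D+p^+(v)$ and $\hat D$, so it lies in $Z$. It is also the difference of the cheap paths $s'+p^+(u)$ and $s(u)$. The second bracket is treated in the same way.

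Now let $s$ be a tight path contained in $G_0$. It is not a shortest path. Let $y$ be its first node such that the part $s'$ of $s$ up to $y$ is longer than $\alpha(y)$, and let $e=(y',y)$ be the last link of $s'$. The remaining part $s''$ is longer than $\beta(y)$, for otherwise $\alpha(y')+t_e+\beta(y)=\pi$ and $e$ would not be in $G_0$. Therefore

$$s=\big(s'+p^+(y)\big)+\big(p^-(y)+s''\big)-s(y)$$

is a signed sum of three cheap paths. The claim is proved.

Let $f$ be a vector supported on the outer links and conserved at the outer nodes. Every outer link lies on a detour. So $f$ becomes nonnegative when a large multiple of the sum of all detours is added, and the result decomposes into detours. Thus the vectors $f$ form the span of the detours. The map $D\mapsto\hat D$ extends linearly to

$$\hat f=f+\sum_{e=(u,v)\text{ outer},\ u\in G_0}f_e\,p^-(u)+\sum_{e=(u,v)\text{ outer},\ v\in G_0}f_e\,p^+(v).$$

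Consequently $Z$ is the set of all vectors

$$\hat f+\sum_{s\in C_0}(V\theta)_s\,s,\tag{4.1}$$

where $\theta$ is arbitrary and $V$ is a fixed integer matrix whose columns have $\ell_1$-norm at most 3.

*Step 2. Equations for $Z$.* Add a link $e_0$ from $\omega$ to $o$ and regard it as the first link of every path and of every $p^-(u)$. The vectors of $Z$ become circulations. Call the links outside the spanning tree, including $e_0$, *sidetracks*. A path is determined by the sequence of its sidetracks. Let $\ell(s)$ be the last sidetrack of $s$.

If $s\in C_0$ and $\ell(s)\ne e_0$, let the *parent* of $s$ be the path which follows $s$ up to the tail of $\ell(s)$ and then follows the spanning tree. It is not longer than $s$, so it is cheap. This makes $C_0$ a rooted tree. For $y\in\mathbb R^{C_0}$, let $Y_s$ be the sum of $y$ over $s$ and its descendants. If a cheap path contains the sidetrack $e$, then exactly one path $s$ among itself and its ancestors has $\ell(s)=e$; otherwise none has. Hence the coordinate $e$ of $\sum_sy_s\,s$ is $\sum_{\ell(s)=e}Y_s$. It also follows that $G_0\cup\{e_0\}$ has at most $k$ sidetracks.

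For $s\in C_0$, let $E_s$ be the set of outer links whose tail $u$ is in $G_0$ and satisfies $s(u)=s$. These sets are disjoint. Consider the following system, whose unknowns are $Y$, $\theta$ and a vector $z$ on the links of $G_0$, the outer links and $e_0$:

$$z\text{ is conserved at every node},\tag{4.2}$$

$$z_e=\sum_{\ell(s)=e}Y_s\quad\text{for each sidetrack }e\text{ of }G_0\cup\{e_0\},\tag{4.3}$$

$$Y_s-\sum_{s'\text{ child of }s}Y_{s'}=\sum_{e\in E_s}z_e+(V\theta)_s\quad\text{for each }s\in C_0.\tag{4.4}$$

Let $z$ be the vector (4.1), and let $y_s$ be the right-hand side of (4.4). The segments $p^+$ contain no sidetracks, so $z$ agrees with $\sum_sy_s\,s$ on the sidetracks of $G_0\cup\{e_0\}$. Thus the system holds for the corresponding $Y$.

Conversely, take a solution $(z,Y,\theta)$ and let $f$ be the restriction of $z$ to the outer links. It is conserved at the outer nodes. Since (4.4) determines $Y$ from $f$ and $\theta$, the difference between $z$ and (4.1) is a circulation vanishing on all sidetracks. It is supported on a tree and so it is zero. Hence $Z$ is the projection of the solution space of (4.2)–(4.4).

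*Step 3. Minors.* The rows (4.2) and (4.3) form a totally unimodular matrix. Indeed, it arises from a node-link incidence matrix by adding unit rows, and then columns with at most one nonzero entry, equal to $\pm1$.

Take a nonsingular square submatrix of the whole system. It has at most $N+2k$ columns. At most $k$ of them belong to $Y$. At most $k$ belong to $\theta$, since these are supported in the rows (4.4). In those rows a column of $z$, $Y$ or $\theta$ has $\ell_1$-norm at most 1, 2 or 3, respectively. So the $\ell_1$-norms of the $j\le k$ rows of type (4.4) in the submatrix add up to at most $N+5k$.

If $j=0$, the determinant is $\pm1$. Otherwise, expansion along these $j$ rows bounds its absolute value by the product of their $\ell_1$-norms. This product is at most

$$\Big(\frac{N+5k}{j}\Big)^j\le\Big(\frac{N+5k}{k}\Big)^k,$$

since the left-hand side increases with $j$ on $[1,k]$. Proposition 2.1(ii) completes the proof. □

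For fixed $k$ this bound is asymptotically exact.

**Theorem 4.2.** *If $k\ge1$ and $N>3k$, then $\kappa_{\rm a}(N,k)\ge(N/k-3)^k$.*

*Proof.* Let $r=\lfloor(N-2)/k\rfloor-1$, so that $r\ge N/k-3>0$. Take $k$ internally disjoint *main paths*

$$o,\ v_{i,0},\ v_{i,1},\dots,v_{i,r},\ \omega\qquad(1\le i\le k).$$

They have $k(r+1)+2\le N$ nodes in all. Add the following *extra* links:

- $e_{ij}$, parallel to $(v_{i,j-1},v_{i,j})$, for $1\le i\le k$ and $1\le j\le r$;
- $h_i=(v_{i,r},v_{i+1,0})$, for $1\le i<k$;
- $h_0$, parallel to $(o,v_{1,0})$, and $h_k$, parallel to $(v_{k,r},\omega)$.

The network is acyclic. Let $\nu$ be a topological numbering of its nodes. Give each link $(u,v)$ the length $\nu(v)-\nu(u)$, increased by 1 if the link is extra, and let $\pi=\nu(\omega)-\nu(o)+1$. The cheap paths are the $k$ main paths, which we take as $C$. The tight paths are those with exactly one extra link, and each extra link lies on exactly one of them.

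So a vector of $Z(t,\pi)$ is given by arbitrary values $\beta_{ij}$ on $e_{ij}$ and $\eta_i$ on $h_i$. Its values on the main links $(o,v_{i,0})$ and $(v_{i,j-1},v_{i,j})$ are, respectively,

$$\eta_i+\sum_{j'}\beta_{ij'}\qquad\text{and}\qquad\eta_{i-1}+\eta_i+\sum_{j'}\beta_{ij'}-\beta_{ij}.$$

All these vanish if and only if $\beta_{ij}=\eta_{i-1}$ and $\eta_i=-r\eta_{i-1}$ for all $i,j$. Such vectors form a line, on which $\operatorname{val}z=\eta_0$ and $|\eta_k|=r^k|\eta_0|$. Now apply Proposition 2.1(i). □

Combining the two theorems with Theorem 3.2, we obtain the following.

**Corollary 4.1.** *Let $k\ge1$ and $N>3k$. For problems on acyclic networks with at most $N$ nodes and $|C|\le k$, elasticity at most $L$ guarantees that $S$ is lsc if $L<(N/k+5)^{-k}$. It does not if $L\ge(N/k-3)^{-k}$, even for affine costs.*

## 5. Networks with directed cycles

The proof of Theorem 4.1 concatenates segments freely. In the presence of directed cycles a concatenation may repeat a node, and the conclusion changes completely.

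**Theorem 5.1.** *For each $n\ge1$ there are a network $G$ with $18n-4$ nodes and no parallel links, and a path $M$ of $G$, such that*

$$\kappa(G,\{M\})\ge2^{n^2}.$$

*Proof.* The tight paths will leave $M$ once and return at the next node of $M$. The possible places of departure act as different O/D pairs sharing one dense network. In that network we arrange $n^2$ successive doublings.

*Step 1. The network.* Let $q=3n$. For $1\le r\le q$ define two subsets of $\{1,2,3\}$ as follows.

| $r\bmod3$ | $I_r$ | $I'_r$ |
|---|---|---|
| 1 | $\{1,2\}$ | $\{1,2,3\}$ |
| 2 | $\{1,3\}$ | $\{2,3\}$ |
| 0 | $\{1,2,3\}$ | $\{1\}$ |

The nodes are

$$u_i\ (0\le i\le q+1),\quad a_{j,h}\ (1\le j\le n,\ 1\le h\le3),\quad b_m,\,b'_m\ (3\le m\le5n),\quad v_j,\,v'_j\ (1\le j<n).$$

Their number is $18n-4$. Let $o=u_0$, $\omega=u_{q+1}$, and let $M$ be the path $u_0,u_1,\dots,u_{q+1}$. The other links are listed below, where $0\le i\le q$ and $1\le r\le q$. Each has a *weight* and a *share*, from which its length will be computed.

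| Link | Weight | Share |
|---|---|---|
| $(u_i,a_{j,h})$ | $4ij+i^2+i$ | $1/4$ |
| $e(j,r,h)$, from $a_{j,h}$ to $b_{2j+r}$ if $h\in I_r$, and to $b'_{2j+r}$ otherwise | $r^2-r$ | $1/4$ |
| $(b_m,u_{i+1})$ and $(b'_m,u_{i+1})$ | $-2im$ | $1/2$ |
| $(a_{j,1},v_j)$, for $j<n$ | $1$ | $1/4$ |
| $(a_{j+1,1},v_j)$, $(v_j,v'_j)$ and $(v'_j,u_1)$, for $j<n$ | $0$ | $1/4$ |
| $(v'_j,u_{q+1})$, for $j<n$ | $-(4qj+q^2+q+1)$ | $1/4$ |
| $(a_{1,1},u_1)$ | $0$ | $3/4$ |

An *excursion of type* $(i,i')$ is a segment from $u_i$ to $u_{i'+1}$ which consists of one or more of these links and has no inner node on $M$. The shares along any excursion add up to 1. The excursions of type $(i,i)$ have the following weights.

- The one through $e(j,r,h)$ has weight
$$4ij+i^2+i+r^2-r-2i(2j+r)=(r-i)(r-i-1).$$
This is nonnegative, and it is zero exactly for $i\in\{r-1,r\}$.
- For $i=0$, the ones through $(a_{j,1},v_j)$, $(a_{j+1,1},v_j)$ and $(a_{1,1},u_1)$ have weights $1$, $0$ and $0$.
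- For $i=q$, the ones through $(a_{j,1},v_j)$ and $(a_{j+1,1},v_j)$ have weights $0$ and $4q-1$.

*Step 2. The level.* Let $\Omega$ bound the absolute weights of all excursions, and let $\Theta=\Omega+2$. Give the links of $M$ length 1. The length of any other link is its weight plus $\Pi$ times its share, decreased by $\Theta i$ if it leaves $u_i$, and increased by $\Theta i'$ if it enters $u_{i'+1}$. Here $\Pi$ is so large that all lengths are positive and

$$2(\Pi-\Omega-\Theta q)>q+\Pi.$$

Put $\pi=q+\Pi$. The path $M$ has length $q+1$ and is cheap.

An excursion of type $(i,i')$ and weight $w$ has length $\Pi+w+\Theta(i'-i)$. So a path with two or more excursions is longer than $\pi$. A path with exactly one excursion contains $u_0,\dots,u_i$ before it. Since it repeats no node, $i'\ge i$. Its length is

$$\pi+w+(\Omega+1)(i'-i),$$

which exceeds $\pi$ if $i'>i$. By Step 1, $M$ is therefore the only cheap path. The tight paths correspond to the excursions of type $(i,i)$ and weight 0. They are:

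- $Q(i,j,r,h)$, for $i\in\{r-1,r\}$, which leaves $M$ at $u_i$ and uses $e(j,r,h)$;
- $R_0$, with the excursion $u_0,a_{1,1},u_1$;
- $R_j$, for $1\le j<n$, with the excursion $u_0,a_{j+1,1},v_j,v'_j,u_1$;
- $R'_j$, for $1\le j<n$, with the excursion $u_q,a_{j,1},v_j,v'_j,u_{q+1}$.

*Step 3. The doublings.* Let $z$ be a linear combination of the tight paths, in which $R_j$ and $R'_j$ have the coefficients $\sigma_j$ and $\sigma'_j$. We require $z$ to vanish on four groups of links.

The first group consists of all links $e(j,r,h)$. Vanishing on them means that $Q(r,j,r,h)$ and $Q(r-1,j,r,h)$ have opposite coefficients. We call these $y(j,r,h)$ and $-y(j,r,h)$, respectively.

The second group consists of all links $(b_{2j+r},u_{r+1})$. A tight path through such a link is some $Q(r,j',r',h)$ with $r'\in\{r,r+1\}$ and $2j'+r'=2j+r$. By parity, $r'=r$ and $j'=j$. So the condition is

$$\sum_{h\in I_r}y(j,r,h)=0.\tag{5.1}$$

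The third group consists of the links $(u_r,a_{j,h})$ with $1\le r<q$ and $h\in I'_r$. The condition is

$$y(j,r,h)=y(j,r+1,h)\quad\text{for }h\in I'_r.\tag{5.2}$$

Let $r\equiv1\pmod3$ and $y(j,r,1)=\xi$. Equations (5.1) and (5.2) say exactly that the triples $y(j,r,\cdot)$, $y(j,r+1,\cdot)$, $y(j,r+2,\cdot)$ are

$$(\xi,-\xi,-\xi),\qquad(\xi,-\xi,-\xi),\qquad(2\xi,-\xi,-\xi),$$

and that $y(j,r+3,1)=2\xi$ if $r+3\le q$. Thus, for each $j$, the number $y(j,1,1)$ is free, it determines all $y(j,r,h)$, and

$$y(j,q,1)=2^n\,y(j,1,1).\tag{5.3}$$

The fourth group consists of the links $(u_0,a_{j,1})$ for $j\le n$, and $(u_q,a_{j,1})$ and $(v_j,v'_j)$ for $j<n$. The conditions are, respectively,

$$\sigma_{j-1}=y(j,1,1),\qquad\sigma'_j=-y(j,q,1),\qquad\sigma_j=-\sigma'_j.$$

With (5.3) they give $\sigma_j=2^n\sigma_{j-1}$.

Hence there is exactly one admissible choice of coefficients for each value of $\sigma_0$. The coefficients other than $\sigma_0$ cancel in pairs, so $\operatorname{val}z=\sigma_0$. The only tight path through $(u_q,a_{n,1})$ is $Q(q,n,q,1)$, so the value of $z$ on this link is $y(n,q,1)=2^{n^2}\sigma_0$. Proposition 2.1(i) completes the proof. □

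**Example 5.1.** Apply the construction in the proof of Theorem 3.1(ii) to this level and to the vector $z$ with $\sigma_0=1$. The costs are affine, $M$ is closed, and no other path is restricted. There are $18n^2+2n-1$ tight paths, and the largest coefficient is $2^{n^2}$. So raising the demand from $18n^2+2n-1$ by $2^{-n^2}$ raises the flow on $(u_q,a_{n,1})$ from 1 to 2. The equilibrium link flow is unique at both demands. If $M$ is reopened, the same change of demand moves the set of equilibrium link flows by at most $2^{-n^2}$, by Corollary 2.1 and Theorem 3.1(i).

The exponent in Theorem 5.1 has the right order.

**Theorem 5.2.** *Let $G$ have at most $N$ nodes.*

(i) *If $|C|\le k$, then $\kappa(G,C)\le2^{kN^2}$.*

(ii) *If $G$ has no parallel links, then $\kappa(G,C)\le N^{N^2/2}$ for every $C$.*

*Proof.* (i) Fix a level. By Corollary 2.1 we may assume that it has a cheap path. Classify the paths which are not cheap by their longest initial segment $\sigma$ shared with a cheap path. There are at most $kN$ classes.

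Let $\sigma$ end at $u$. Delete from $G$ the other nodes of $\sigma$, and each link $e$ leaving $u$ for which $\sigma+e$ is an initial segment of a cheap path. The class of $\sigma$ consists of $\sigma$ followed by an arbitrary segment from $u$ to $\omega$ in the remaining graph. If the class contains tight paths, these are its shortest members. By Proposition 1.1(v), they span the space of vectors supported on their union $D_\sigma$ and conserved outside $o$ and $\omega$.

So $Z(t,\pi)$ consists of the sums $z=\sum_\sigma y^\sigma$, where $y^\sigma$ is supported on $D_\sigma$, subject to at most $kN^2$ conservation equations in all. For each link $e$ of $\bigcup_\sigma D_\sigma$ choose $\sigma(e)$ with $e\in D_{\sigma(e)}$, and substitute

$$y_e^{\sigma(e)}=z_e-\sum_{\sigma\ne\sigma(e)}y^\sigma_e.$$

Each column of the resulting system has at most four nonzero entries, all equal to $\pm1$. By Hadamard's inequality its minors are at most $2^{kN^2}$ in absolute value. Apply Proposition 2.1(ii).

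(ii) The system $z=\sum_{s\text{ tight}}f_s\,s$ has at most $N^2$ rows, and its columns have Euclidean norm at most $\sqrt N$. Apply Hadamard's inequality and Proposition 2.1(ii) again. □

Thus, for networks without parallel links, one closed path can do as much harm as capacities on all paths, up to a factor $O(\log N)$ in the exponent. Theorems 3.2, 5.1 and 5.2 give the counterpart of Corollary 4.1.

**Corollary 5.1.** *Let $k\ge1$ and $N\ge18$. For problems on networks with at most $N$ nodes and $|C|\le k$, elasticity at most $L$ guarantees that $S$ is lsc if $L<2^{-kN^2}$. It does not if $L\ge2^{-\lfloor N/18\rfloor^2}$, even for affine costs and a single capacitated path.*
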